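# Uniform Expansions of the Misclassification Probability of the Linear Classifier for Two-level Normal Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The expected probability of misclassification (EPMC) is studied for the linear classifier of two normal populations with a common block compound symmetric covariance matrix. There are $m$ variables, $u$ replicates and $n$ training observations, and $m/n$ is bounded away from one. We obtain expansions of every order, with remainder bounds that are uniform in $u$, in the two sample sizes and in all population parameters. In the framework of Roy and Pavlenko (2016) the $k$-term expansion has error $O(n^{-k})$, whereas their approximation has error of exact order $n^{-1/2}$ for balanced samples. When the mean score is nonnegative and the separation satisfies explicit growth restrictions, we also obtain expansions of every order with small *relative* error, which cover exponentially small EPMC. Under the same restrictions we find the sharp threshold at which these expansions fail, and the logarithmic asymptotics of the EPMC beyond it.

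**Keywords** Block compound symmetry; Probability of misclassification; Edgeworth expansion; Saddlepoint approximation; Large deviations.

**Mathematics Subject Classification** 62H30; 62E20; 60F10.

## 1 Introduction

The EPMC of a sample linear classifier has no convenient closed form, and its approximation has a long history. For one-level data, Okamoto (1963) gave a large-sample expansion with the dimension fixed. Fujikoshi and Seo (1998) let the dimension grow with the sample size, and Fujikoshi (2000) obtained error bounds from a normal location and scale mixture. Kubokawa et al. (2013) derived second order expansions that cover ridge-type rules, and Bodnar et al. (2017) gave exact stochastic representations. The most accurate high-dimensional result known to us is that of Yamada et al. (2017), who expand the one-level EPMC with additive error $O(n^{-2})$.

For two-level data, in which $m$ variables are recorded on $u$ occasions, Roy and Pavlenko (2016) studied the classifier based on the block compound symmetric (BCS) covariance structure. Their Theorem 2 approximates the EPMC, discarding terms taken to be of order $n^{-3/2}$, under the conditions
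$$A1:\ n_1,n_2\to\infty,\quad \frac un\to c_1\in(0,\infty),\quad \frac m{n-2}\to c_2\in(0,1);\qquad A2:\ \mathcal D^2\asymp1 .$$
Here $n=n_1+n_2$, and $\mathcal D$ is the Mahalanobis distance.

Two features distinguish this problem from the one-level case. First, the classifier involves two Wishart matrices, with $n-2$ and $(n-2)(u-1)$ degrees of freedom. The second is shared by $u-1$ components, so the distribution of the score is not determined by Mahalanobis distances. Second, the EPMC can be exponentially small under $A1$ and $A2$ when the samples are unbalanced. An additive error bound of polynomial order then says little about its size.

This article deals with both features. Let $\gamma$ be the mean of the score divided by its standard deviation $\sigma$. The accuracy of our expansions is measured by an explicit parameter $\varepsilon$, defined in Section 4. It is always $O(n^{-1/2}+(mu)^{-1/2})$, and it is $O(n^{-1})$ under $A1$ and $A2$.

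Theorem 1 gives a $k$-term expansion with error $O(\varepsilon^k+e^{-cn})$ for every $k$. Apart from the normal model, it assumes only that $n$ is large and $m\le c_0(n-2)$ with $c_0<1$.

Theorems 2 and 3 concern relative error. They assume in addition that $\varepsilon$ is small, that $0\le\gamma\le\varepsilon^{-1+\eta}$ for some $\eta>0$, and that each noncentrality matrix is at most of the order of its degrees of freedom. Under these conditions a saddlepoint expansion has relative error $O(\varepsilon^k+e^{-cn})$ when $\gamma^2$ stays below an explicit threshold by a fixed factor. When $\gamma^2$ exceeds the threshold by a fixed factor, the expansion fails and the EPMC is governed by a power of the mean score. Corollary 1 gives a closed formula under $A1$ for comparable sample sizes.

Section 2 collects preliminary results, and Section 3 reduces the classifier to canonical form. Section 4 gives its exact moments. Section 5 contains the main estimates. The theorems are proved and compared with earlier results in Section 6, and Section 7 concludes.

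## 2 Preliminaries

### 2.1 The covariance model

The populations are $\Pi_p=N_{mu}(\boldsymbol\nu^{(p)},\boldsymbol\Gamma)$, $p=1,2$, where
$$\boldsymbol\Gamma=\boldsymbol I_u\otimes(\boldsymbol\Sigma_0-\boldsymbol\Sigma_1)+\boldsymbol 1_u\boldsymbol 1_u'\otimes\boldsymbol\Sigma_1$$
is positive definite. A Helmert transformation of the replicates turns an observation into $u$ independent $m$-variate components (Roy and Pavlenko, 2016, Section 3.1). The first has covariance matrix $\boldsymbol\Delta_2=\boldsymbol\Sigma_0+(u-1)\boldsymbol\Sigma_1$. Each of the others has covariance matrix $\boldsymbol\Delta_1=\boldsymbol\Sigma_0-\boldsymbol\Sigma_1$. We denote their means by $\boldsymbol\mu_l^{(p)}$, $l=1,\dots,u$.

### 2.2 Results on Wishart matrices

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\boldsymbol G$ be an $m\times N$ standard normal matrix, $\boldsymbol A=N(\boldsymbol G\boldsymbol G')^{-1}$ and $q'=N-m>3$. We use three standard facts.

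**(W1)** For fixed $\boldsymbol x\ne\boldsymbol 0$, we have $\boldsymbol x'\boldsymbol A\boldsymbol x/|\boldsymbol x|^2=N/U$, where $U\sim\chi^2_{q'+1}$ is independent of $\boldsymbol A\boldsymbol x/(\boldsymbol x'\boldsymbol A\boldsymbol x)$ (Muirhead, 1982, Theorem 3.2.10).

**(W2)** For symmetric $\boldsymbol B$ (see Matsumoto, 2012),
$$\mathrm E\boldsymbol A=\frac{N}{q'-1}\boldsymbol I,\qquad \mathrm E\boldsymbol A^2=\frac{N^2(N-1)}{q'(q'-1)(q'-3)}\boldsymbol I,$$
$$\operatorname{Var}(\operatorname{tr}\boldsymbol B\boldsymbol A)=\frac{2N^2\{(\operatorname{tr}\boldsymbol B)^2+(q'-1)\operatorname{tr}\boldsymbol B^2\}}{q'(q'-1)^2(q'-3)}.$$

**(W3)** With probability at least $1-2e^{-t^2/2}$, all singular values of $\boldsymbol G$ lie within $\sqrt m+t$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13).

### 2.3 A bound for cumulants

Let $\kappa_j(Y)$ denote the $j$th cumulant of $Y$. The forest formula of Brydges and Kennedy (1987) and Abdesselam and Rivasseau (1995) yields the following identity; see Abdesselam et al. (2014, Section 2). The joint cumulant of polynomials $Y_1,\dots,Y_j$ in a standard normal vector equals
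$$\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\mathrm E\Big[\prod_{\{l,l'\}\in\mathcal T}(\nabla_l\cdot\nabla_{l'})\prod_{l=1}^jY_l(\boldsymbol G^{(l)})\Big]d\boldsymbol t. \tag{2.1}$$
The sum is over the trees on $\{1,\dots,j\}$, and $\nabla_l$ acts on the $l$th factor. The vectors $\boldsymbol G^{(l)}$ are jointly normal and each is standard normal. The cross-covariance of $\boldsymbol G^{(l)}$ and $\boldsymbol G^{(l')}$ is the identity matrix times the smallest coordinate of $\boldsymbol t$ on the path from $l$ to $l'$.

By Hölder's inequality and the density of polynomials in Gaussian Sobolev spaces, the identity extends to smooth functions with bounded derivatives. By multilinearity these functions may be complex valued. Let $\|\nabla^kY\|$ be the supremum of the modulus of the $k$th derivative of $Y$, over all points and all $k$-tuples of complex unit directions.

**Lemma 1** *Let $Y$ be such a function and $j\ge2$. If $\|\nabla^kY\|\le BL^k$ for $1\le k<j$, then $|\kappa_j(Y)|\le j^{j-2}B^jL^{2j-2}$.*

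*Proof:* In (2.1), contract the derivative tensors from the leaves towards a root. A vertex of degree $k$ contributes a factor of at most $BL^k$. The degrees sum to $2j-2$, and there are $j^{j-2}$ trees. ∎

## 3 The BCS classifier in canonical form

Put
$$a=\frac1{n_1}+\frac1{n_2},\quad b=\frac1{n_2}-\frac1{n_1},\quad \tau=1+\frac1n,\quad q=n-m-2,\quad \alpha=\frac{q+1}2 .$$
Then $|b|\le a$ and $4/n\le a\le2$. The index $r=1$ refers to the first component, and $r=-1$ refers to the remaining ones. Terms with $r=-1$ are omitted when $u=1$. Set
$$v_1=1,\quad v_{-1}=u-1,\quad N_r=(n-2)v_r,\quad q_r=N_r-m .$$

The pooled unbiased estimators $\widehat{\boldsymbol\Delta}_2$ and $\widehat{\boldsymbol\Delta}_1$ are scaled Wishart matrices with $N_1$ and $N_{-1}$ degrees of freedom. They are independent of each other and of the sample means. Write $\boldsymbol\Delta_{(1)}=\boldsymbol\Delta_2$, and $\boldsymbol\Delta_{(l)}=\boldsymbol\Delta_1$ for $l\ge2$. For a new transformed observation $\boldsymbol y$ from $\Pi_1$, the score and the EPMC are
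$$T=\sum_{l=1}^u(\widehat{\boldsymbol\mu}_l^{(1)}-\widehat{\boldsymbol\mu}_l^{(2)})'\widehat{\boldsymbol\Delta}_{(l)}^{-1}\Big(\boldsymbol y_l-\frac{\widehat{\boldsymbol\mu}_l^{(1)}+\widehat{\boldsymbol\mu}_l^{(2)}}2\Big),\qquad \mathcal E=\Pr(T\le0).$$
The EPMC for $\Pi_2$ is obtained by interchanging $n_1$ and $n_2$.

Multiply the two vectors in the $l$th summand by $\boldsymbol\Delta_{(l)}^{-1/2}$, and call the results $\boldsymbol d_l$ and $\boldsymbol e_l$. Let $\boldsymbol\theta_l=\boldsymbol\Delta_{(l)}^{-1/2}(\boldsymbol\mu_l^{(1)}-\boldsymbol\mu_l^{(2)})$. Regression of $\boldsymbol e_l$ on $\boldsymbol d_l$ gives
$$\boldsymbol d_l\sim N_m(\boldsymbol\theta_l,a\boldsymbol I),\qquad \boldsymbol e_l=\frac{n_2}n\boldsymbol\theta_l+\frac b{2a}\boldsymbol d_l+\sqrt\tau\,\boldsymbol Z_l,\qquad \boldsymbol Z_l\sim N_m(\boldsymbol 0,\boldsymbol I). \tag{3.2}$$
Thus $T=T_1+T_{-1}$, where
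$$T_1=\boldsymbol d_1'\boldsymbol A_1\boldsymbol e_1,\qquad T_{-1}=\sum_{l\ge2}\boldsymbol d_l'\boldsymbol A_{-1}\boldsymbol e_l,\qquad \boldsymbol A_r=N_r(\boldsymbol G_r\boldsymbol G_r')^{-1}.$$
Here $\boldsymbol G_r$ is an $m\times N_r$ standard normal matrix, and all the $\boldsymbol d_l$, $\boldsymbol Z_l$ and $\boldsymbol G_r$ are independent. The noncentrality matrices are
$$\boldsymbol\Omega_1=\boldsymbol\theta_1\boldsymbol\theta_1',\qquad \boldsymbol\Omega_{-1}=\sum_{l\ge2}\boldsymbol\theta_l\boldsymbol\theta_l'.$$
With $\mathcal D_r^2=\operatorname{tr}\boldsymbol\Omega_r$ we have $\mathcal D^2=\mathcal D_1^2+\mathcal D_{-1}^2$. Finally, define
$$Q(z)=1+bz-a\tau z^2,\qquad f(z)=-\tfrac12\log Q(z),\qquad g(z)=\frac{(1+1/n_1)z^2-z}{2Q(z)}.$$

**Lemma 2** *There is an absolute constant $c>0$ such that, for complex $z$ with $|z|\,\|\boldsymbol A_r\|\le c/\sqrt a$,*
$$\mathrm E(e^{-zT_r}\mid\boldsymbol A_r)=\exp\{v_r\operatorname{tr}f(z\boldsymbol A_r)+\operatorname{tr}\boldsymbol\Omega_rg(z\boldsymbol A_r)\}. \tag{3.3}$$

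*Proof:* For small $c$ we have $|Q(z)-1|\le1/2$ on $|z|\le c/\sqrt a$. Let $(d,e,\theta)$ be one coordinate of (3.2), and let $z$ be real. Then
$$\mathrm E(\exp(-zde)\mid d)=\exp\{-z(n_2/n)\theta d+(\tau z^2-bz/a)d^2/2\}.$$
Complete the square. This function times the density of $d$ equals $\exp\{f(z)+\theta^2g(z)\}$ times the density of
$$N\big(\theta(1-z/n_1)/Q(z),\ a/Q(z)\big). \tag{3.4}$$
Now diagonalize $\boldsymbol A_r$, multiply over the independent coordinates, and continue analytically in $z$. ∎

## 4 Exact moments and the accuracy parameter

From now on we assume

**B1:** $m\le c_0(n-2)$ for a fixed $c_0<1$.

The positive constants $c,C,n_0,\varepsilon_0$, and those implied by $O$, $\lesssim$ and $\asymp$, may change from line to line. They may depend on $c_0$, on the orders of the expansions, and on the constants $h_0$ and $\eta$ below when these are used. Outside Sections 6.3 and 6.4 they depend on nothing else. We always take $n\ge n_0$.

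Write
$$\kappa_j=\kappa_j(T),\qquad \sigma^2=\kappa_2,\qquad \lambda_j=\kappa_j/\sigma^j,\qquad \gamma=\lambda_1,\qquad \boldsymbol B_r=\boldsymbol\Omega_r+bv_r\boldsymbol I .$$
The first two Taylor coefficients in (3.3), together with (W2), give
$$\kappa_1=\sum_r\frac{N_r(\mathcal D_r^2+bmv_r)}{2(q_r-1)}, \tag{4.5}$$
$$\sigma^2=\sum_r\frac{N_r^2}{q_r(q_r-1)(q_r-3)}\bigg\{(N_r-1)\Big[\Big(1+\frac1{n_2}\Big)\mathcal D_r^2+\Big(a\tau+\frac{b^2}2\Big)mv_r\Big]+\frac{\operatorname{tr}\boldsymbol B_r^2}2+\frac{(\operatorname{tr}\boldsymbol B_r)^2}{2(q_r-1)}\bigg\}. \tag{4.6}$$

**Remark 1** Every $\kappa_j$ can be computed exactly in the same way. If $f_j$ and $g_j$ are the Taylor coefficients of $f$ and $g$, the $j$th conditional cumulant of $T_r$ is $(-1)^jj!\operatorname{tr}\{(v_rf_j\boldsymbol I+g_j\boldsymbol\Omega_r)\boldsymbol A_r^j\}$. The required moments of $\boldsymbol A_r$ are given by Matsumoto (2012, Theorem 2). The result is a polynomial in the traces $\operatorname{tr}\boldsymbol\Omega_r^l$, $l\le j$.

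The accuracy parameter $\varepsilon$ is defined by
$$h_r=a+\frac{\|\boldsymbol\Omega_r\|_F}{N_r},\qquad \varepsilon_r=\frac{h_r+\sqrt{h_r}}\sigma,\qquad h=\max_rh_r,\qquad \varepsilon=\max_r\varepsilon_r .$$
We also use
$$V_r=\mathcal D_r^2+amv_r,\qquad V=\mathcal D^2+amu,\qquad \omega_r=\|\boldsymbol\Omega_r\|_F+av_r\sqrt m,\qquad s^2=\mathcal D_1^2+an .$$

**Lemma 3** *Under B1:*

*(a) $|\kappa_1|\lesssim V$ and $\sigma^2\asymp V+\sum_r\|\boldsymbol\Omega_r\|_F^2/N_r\lesssim V(1+h)$.*

*(b) $\omega_r\le V_r\le\sqrt m\,\omega_r$, $\ \omega_r\le N_rh_r$ and $\omega_r^2/N_r\lesssim\sigma^2$.*

*(c) $\varepsilon\lesssim n^{-1/2}+(mu+\mathcal D^2/a)^{-1/2}$ and $V_r/\sigma\lesssim\varepsilon_r^{-2}$.*

*Proof:* We have $q_r\asymp N_r$, $(\operatorname{tr}\boldsymbol B_r)^2\le m\operatorname{tr}\boldsymbol B_r^2$ and $a^2v_r^2m/N_r\le amv_r$. Also $\|\boldsymbol\Omega_r\|_F\le\mathcal D_r^2\le\sqrt m\|\boldsymbol\Omega_r\|_F$. With (4.5) and (4.6), these facts give (a) and (b).

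By (a), $\varepsilon_r\lesssim\sqrt a/\sigma+N_r^{-1/2}$. This gives the first part of (c), and it also gives $\varepsilon_r\lesssim1$ and $\min(\sigma,\sqrt{N_r})\lesssim\varepsilon_r^{-1}$. The second part follows because $V_r/\sigma\lesssim\min(\sigma,N_r)$ by (a) and (b). ∎

Two more conditions are needed only for the results on relative error.

**B2:** $h\le h_0$ for a fixed $h_0$.

**B3:** $0\le\gamma\le\varepsilon^{-1+\eta}$ for a fixed $\eta\in(0,1/2]$.

Condition B2 holds whenever $\mathcal D_1^2=O(n)$ and $\mathcal D_{-1}^2=O(nu)$. It implies $\sigma^2\asymp V$.

## 5 Asymptotics for the generating function of the classifier

### 5.1 A truncated classifier

The score $T$ has heavy tails, so we first modify the matrices $\boldsymbol A_r$. Let $\mathcal G_r$ be the event that the spectrum of $\boldsymbol G_r\boldsymbol G_r'/N_r$ lies in a compact interval $I\subset(0,\infty)$ with $1$ in its interior. By (W3) we can choose $I$ and $c_*>0$, depending only on $c_0$, so that
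$$\Pr(\mathcal G_r^c)\le2e^{-c_*N_r}.$$

Fix a smooth positive function $\psi$ that equals $1/x$ on $I$ and equals $1$ outside a compact subset of $(0,\infty)$. Define $\widetilde T_r$ by replacing $\boldsymbol A_r$ with $\widetilde{\boldsymbol A}_r=\psi(\boldsymbol G_r\boldsymbol G_r'/N_r)$. Then $\widetilde T_r=T_r$ on $\mathcal G_r$. Put
$$\widetilde T=\widetilde T_1+\widetilde T_{-1},\qquad M(w)=\mathrm Ee^{-w\widetilde T/\sigma}.$$
Lemma 2 applies equally to $\widetilde{\boldsymbol A}_r$, so $M$ is analytic on a strip $|\operatorname{Re}w|\le c\sigma/\sqrt a$. Note that $\sigma/\sqrt a\ge1/\varepsilon$.

**Lemma 4** *Suppose $\sigma^2\lesssim V$. For real $x$ with $|x|\le c\sigma/\sqrt a$, and for $1\le L\le\sigma/\sqrt a$,*
$$\int_{|t|\ge L}|M(x+it)|\frac{dt}{|t|}\le CM(x)e^{-cL^2}.$$

*Proof:* For one coordinate of (3.2) and real $x',t'$,
$$|\mathrm E(\exp\{-(x'+it')de\}\mid d)|=\mathrm E(\exp\{-x'de\}\mid d)\exp(-\tau t'^2d^2/2).$$
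For $|x'|\le c/\sqrt a$, the law (3.4) has variance of order $a$ and squared mean of order $\theta^2$. Integrate the last factor against this law and multiply over all $mu$ coordinates. The eigenvalues of $\widetilde{\boldsymbol A}_r$ lie between two positive constants. Hence, with $\nu=\sigma^2/a$,
$$\frac{|M(x+it)|}{M(x)}\le\Theta(t):=\Big(1+\frac{ct^2}\nu\Big)^{-mu/2}\exp\Big\{-\frac{c\mathcal D^2}{a}\,\frac{t^2}{\nu+t^2}\Big\}.$$
Since $\nu\asymp mu+\mathcal D^2/a$, we have $\Theta(t)\le e^{-ct^2}$ for $t^2\le\nu$. For $t^2>\nu$, monotonicity gives $\Theta(t)\le\Theta(\sqrt\nu)^{1/2}(1+ct^2/\nu)^{-1/4}$. Integrating these two bounds proves the lemma. ∎

### 5.2 Expansion of the generating function

For a fixed integer $J$, define the following polynomial from the exact cumulants of the original score:
$$K(w)=\sum_{j=1}^J\lambda_j\frac{(-w)^j}{j!}=-\gamma w+\frac{w^2}2-\lambda_3\frac{w^3}6+\cdots .$$

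**Lemma 5** *Assume B1.*

*(a) For each fixed $j\ge2$, $|\lambda_j|\le C\varepsilon^{j-2}$.*

*(b) Fix $\eta\in(0,1/2]$, $p\ge1$ and $J\ge4(p+3)/\eta$. If $\varepsilon\le\varepsilon_0$, then for complex $w$ with $|w|\le4\varepsilon^{-1+\eta}$,*
$$M(w)=e^{K(w)}\{1+O(\varepsilon^p+e^{-cn})\}+O(\varepsilon^p)M(\operatorname{Re}w).$$

*Proof:* Write $z=w/\sigma$ and $\langle z\rangle=|z|+|z|^2$. Let $F_r(w)$ be the exponent in (3.3) with $\widetilde{\boldsymbol A}_r$ in place of $\boldsymbol A_r$. We work on the disc $|w|\le c/\varepsilon_r$. There $|z|\le c/\sqrt a$, and the definition of $\varepsilon_r$ and Lemma 3 give
$$h_r\langle z\rangle\le2\varepsilon_r|w|,\qquad V_r\langle z\rangle\lesssim\varepsilon_r^{-2}|w|. \tag{5.7}$$

*Step 1: a Fourier representation.* Let
$$\boldsymbol X=N_r^{-1/2}\begin{pmatrix}\boldsymbol 0&\boldsymbol G_r\\ \boldsymbol G_r'&\boldsymbol 0\end{pmatrix}.$$
The matrix $\boldsymbol X^2$ is block diagonal, with upper block $\boldsymbol G_r\boldsymbol G_r'/N_r$. The functions $f(z\psi(x^2))-f(z)$ and $g(z\psi(x^2))-g(z)$ of the real variable $x$ have a fixed compact support. Apply Cauchy's estimate to $t\mapsto f(zt)$ and $t\mapsto g(zt)$. It shows that their $x$-derivatives of each order are $O(a\langle z\rangle)$ and $O(\langle z\rangle)$, respectively. Fourier inversion therefore gives
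$$F_r(w)=mv_rf(z)+\mathcal D_r^2g(z)+\int_{\mathbb R}\operatorname{tr}\{\boldsymbol C_z(\xi)e^{i\xi\boldsymbol X}\}\,d\xi .$$
Here $\boldsymbol C_z(\xi)$ is a linear combination of $v_r\boldsymbol I_m$ and $\boldsymbol\Omega_r$, bordered by zeros, and it is analytic in $z$. For every $P$, its Frobenius norm is at most $C_P\omega_r\langle z\rangle(1+|\xi|)^{-P}$. Its trace norm satisfies the same bound with $V_r$ in place of $\omega_r$.

Define $F_r^\Lambda$ by restricting the integral to $|\xi|\le\Lambda$, where $\Lambda\ge1$. Uniformly in $\boldsymbol G_r$,
$$|F_r|+|F_r^\Lambda|\lesssim V_r\langle z\rangle,\qquad |F_r-F_r^\Lambda|\le C_PV_r\langle z\rangle\Lambda^{-P}. \tag{5.8}$$

By Duhamel's formula, the $k$th derivative of $e^{i\xi\boldsymbol X}$ in directions $\boldsymbol H_1,\dots,\boldsymbol H_k$ is $(i\xi)^k$ times a sum of $k!$ integrals over a simplex of volume $1/k!$. Each integrand is a product of the $\boldsymbol H_l$ and unitary matrices. The Frobenius norm of this derivative is thus at most $|\xi|^k\prod_l\|\boldsymbol H_l\|_F$. A unit direction for $\boldsymbol G_r$ corresponds to $\|\boldsymbol H\|_F^2=2/N_r$. Consequently
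$$\|\nabla^kF_r\|\le C_k\omega_r\langle z\rangle N_r^{-k/2},\qquad \|\nabla^kF_r^\Lambda\|\le C\omega_r\langle z\rangle(2\Lambda^2/N_r)^{k/2},$$
where the second constant does not depend on $k$. For $l\ge2$, Lemma 1 gives
$$|\kappa_l(F_r)|\le C_l\frac{(\omega_r\langle z\rangle)^l}{N_r^{l-1}},\qquad \frac{|\kappa_l(F_r^\Lambda)|}{l!}\le CV_r\langle z\rangle\,(Ch_r\langle z\rangle\Lambda^2)^{l-1}, \tag{5.9}$$
with $C$ independent of $l$.

*Step 2: cumulants of $\widetilde T_r$.* Since $F_r(0)=0$, the coefficient of $w^j$ in $\log\mathrm Ee^{F_r}$ equals its coefficient in $\sum_{l\le j}\kappa_l(F_r)/l!$.

On the disc, $\mathrm EF_r$ differs from its linear term by $O(V_r|z|^2)=O(|w|^2)$. Moreover $\omega_r\langle z\rangle/N_r\lesssim1$, and Lemma 3 gives
$$\frac{\omega_r^2\langle z\rangle^2}{N_r}\lesssim\frac{\omega_r^2}{N_r}|z|^2+V_r|z|^2\,h_r|z|^2\lesssim|w|^2.$$
So the terms with $l\ge2$ are also $O(|w|^2)$. Cauchy's estimate yields $|\kappa_j(\widetilde T_r)|\lesssim\sigma^j\varepsilon_r^{j-2}$ for $j\ge2$.

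*Step 3: cumulants of $T_r$.* By (W1), every fixed moment norm of $\|\boldsymbol A_r\|\le\operatorname{tr}\boldsymbol A_r$ is $O(m)$. By the Cauchy–Schwarz inequality and Lemma 3(b), the $L^{2j}$ norms of $T_r$ and $\widetilde T_r$ are at most
$$Cm\sqrt{V_r(V_r+mv_r)}\lesssim N_r^3\sigma\varepsilon_r .$$
The two variables agree on $\mathcal G_r$. Comparing their moments, and then their cumulants, gives
$$|\kappa_j(T_r)-\kappa_j(\widetilde T_r)|\lesssim e^{-cn}(\sigma\varepsilon_r)^j,\qquad j\ge1. \tag{5.10}$$
Since $T_1$ and $T_{-1}$ are independent, (a) follows.

*Step 4: the remainder.* Take $\Lambda=\varepsilon_r^{-\eta/4}$ and $R=\varepsilon_r^{-1+3\eta/4}$. For $|w|\le R$ we have $h_r\langle z\rangle\Lambda^2\le2\varepsilon_r^{\eta/4}$. By (5.7)–(5.9), the series
$$\mathcal L_r(w)=\sum_{l\ge1}\kappa_l(F_r^\Lambda)/l!$$
converges uniformly on this disc and is $O(\varepsilon_r^{-3})$. The identity $e^{\mathcal L_r}=\mathrm Ee^{F_r^\Lambda}$ holds near zero, and hence on the whole disc.

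If $|w|\le4\varepsilon^{-1+\eta}$, then $|w|/R\le4\varepsilon_r^{\eta/4}$. So $\mathcal L_r(w)$ differs from its Taylor polynomial of degree $J$ by $O(\varepsilon_r^{-3+\eta J/4})=O(\varepsilon^p)$.

It remains to identify that polynomial. By (5.7) and (5.8), $F_r-F_r^\Lambda=O(\varepsilon_r^P)$ for every $P$. On $|w|\le c\varepsilon_r^2$, both $F_r$ and $F_r^\Lambda$ have modulus at most $1/4$, so $\mathcal L_r-\log\mathrm Ee^{F_r}=O(\varepsilon_r^P)$ there. The Taylor coefficients of degree at most $J$ of this difference are therefore $O(\varepsilon_r^{P-2J})$. Taking $P=p+3J$ and using (5.10), we obtain
$$\sum_r\mathcal L_r(w)=K(w)+O(\varepsilon^p+e^{-cn}),\qquad |w|\le4\varepsilon^{-1+\eta}.$$
Finally,
$$\big|M(w)-e^{\sum_r\mathcal L_r(w)}\big|\le C\varepsilon^p\,\mathrm E\big|e^{\sum_rF_r(w)}\big|\le C\varepsilon^pM(\operatorname{Re}w),$$
because $e^{\sum_rF_r(w)}$ is a conditional expectation of $e^{-w\widetilde T/\sigma}$. ∎

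### 5.3 The lower tail of the first component

**Lemma 6** *Under B1, for every $x>0$, both $\Pr(T_1\le-x)$ and $\Pr(\widetilde T_1\le-x)$ are at most $(Cs\sqrt n/x)^\alpha$. If B2 also holds and $x\ge s\sqrt n$, then $\Pr(T_1\le-x)\ge(cs\sqrt n/x)^\alpha$.*

*Proof:* Drop the index $1$ from vectors and matrices, and note that $\alpha\asymp n$. For $U\sim\chi^2_{2\alpha}$,
$$e^{-t/2}\frac{(t/2)^\alpha}{\Gamma(\alpha+1)}\le\Pr(U\le t)\le\frac{(t/2)^\alpha}{\Gamma(\alpha+1)}. \tag{5.11}$$
The vector $\boldsymbol\zeta=\boldsymbol e-\boldsymbol d/2$ is $N_m(\boldsymbol 0,(1+1/n_1)\boldsymbol I)$. Normal moment bounds give $\mathrm E(|\boldsymbol d||\boldsymbol\zeta|)^\alpha\le(Cs\sqrt n)^\alpha$. Also
$$T_1\ge\boldsymbol d'\boldsymbol A\boldsymbol\zeta\ge-|\boldsymbol d||\boldsymbol\zeta|\max\Big(\frac{\boldsymbol d'\boldsymbol A\boldsymbol d}{|\boldsymbol d|^2},\frac{\boldsymbol\zeta'\boldsymbol A\boldsymbol\zeta}{|\boldsymbol\zeta|^2}\Big).$$
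Condition on $(\boldsymbol d,\boldsymbol\zeta)$ and apply (W1) and (5.11) to each of the two ratios. This proves the upper bound for $T_1$. For $\widetilde T_1$, use $\widetilde T_1\ge-C|\boldsymbol d||\boldsymbol\zeta|$ and Markov's inequality.

For the lower bound, consider the coordinate of $\boldsymbol d$ along $\boldsymbol\theta$, or any coordinate if $\boldsymbol\theta=\boldsymbol 0$. It exceeds $\mathcal D_1+\sqrt{an}\ge s$ with probability $\Phi(-\sqrt n)$. For large $C$, $\Pr(|\boldsymbol d|>Cs)$ is less than half of this. Hence $s\le|\boldsymbol d|\le Cs$ with probability at least $e^{-Cn}$.

Fix such a $\boldsymbol d$. By (W1) and (5.11), the inequality $\boldsymbol d'\boldsymbol A\boldsymbol d/|\boldsymbol d|^2\ge x/(s\sqrt n)$ holds with probability at least $(cs\sqrt n/x)^\alpha$. It implies $\sqrt n|\boldsymbol A\boldsymbol d|\ge x$.

Given $\boldsymbol d$ and $\boldsymbol A$, the variable $T_1$ is normal with standard deviation $\sqrt\tau|\boldsymbol A\boldsymbol d|$. Its mean is at most $C\sqrt n|\boldsymbol A\boldsymbol d|$, because $s\lesssim\sqrt n$ under B2. Thus $T_1\le-\sqrt n|\boldsymbol A\boldsymbol d|$ with conditional probability at least $e^{-Cn}$. Multiplying the three bounds completes the proof. ∎

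## 6 Expansions of the EPMC

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a sequence $\varrho=(\varrho_3,\varrho_4,\dots)$, define polynomials $P_l$ by a formal power series, and the Edgeworth density $\phi_k$, as follows:
$$\exp\Big(\sum_{j\ge3}\frac{\varrho_jy^j}{j!}x^{j-2}\Big)=\sum_{l\ge0}P_l(y;\varrho)x^l,\qquad \phi_k(t;\varrho)=\sum_{l<k}P_l\Big(-\frac d{dt};\varrho\Big)\phi(t).$$
Suppose that $\varrho_j=O(\varepsilon^{j-2})$, $J\ge k+1$ and $\varepsilon(|y|+|y|^3)\le1/2$. Cauchy's estimate on the circle $|x|=1/\{\varepsilon(|y|+|y|^3)\}$ gives
$$\exp\Big(\sum_{j=3}^J\frac{\varrho_jy^j}{j!}\Big)=\sum_{l<k}P_l(y;\varrho)+O\big(\varepsilon^k(|y|+|y|^3)^k\big). \tag{6.12}$$

### 6.1 Expansion with additive error

**Theorem 1** *Fix $k\ge1$ and $c_0<1$. There are positive constants $C,c,n_0$, depending only on $k$ and $c_0$, such that*
$$\Big|\mathcal E-\int_{-\infty}^{-\gamma}\phi_k(t;\lambda)\,dt\Big|\le C(\varepsilon^k+e^{-cn})$$
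*whenever $n\ge n_0$ and $m\le c_0(n-2)$. This holds for all $u,n_1,n_2\ge1$, all mean vectors and all positive definite BCS covariance matrices.*

For example, with $He_j$ denoting the Hermite polynomials, the approximation for $k=3$ is
$$\Phi(-\gamma)-\phi(\gamma)\Big\{\frac{\lambda_3}6He_2(\gamma)-\frac{\lambda_4}{24}He_3(\gamma)-\frac{\lambda_3^2}{72}He_5(\gamma)\Big\}.$$

*Proof:* The $\lambda_j$, $j\ge2$, are bounded by Lemmas 3(c) and 5(a), so we may assume $\varepsilon\le\varepsilon_0$.

Suppose first that $u\ge2$ and $\|\boldsymbol\Omega_{-1}\|_F\ge R_0N_{-1}$, where $R_0$ is a large constant. Since $amu\le4N_{-1}$, (4.5) gives $\kappa_1\gtrsim V$. Also $\sigma^2\lesssim Vh$, so $\gamma\varepsilon\ge\kappa_1h/\sigma^2\gtrsim1$. The central moments of $T/\sigma$ of any fixed order are bounded. Hence $\mathcal E$ and its approximation are both $O(\gamma^{-k})=O(\varepsilon^k)$.

In all remaining cases $\sigma^2\lesssim V+\mathcal D_1^4/n$. Let $\varphi$ be the characteristic function of $(T-\kappa_1)/\sigma$. Put $\delta=\varepsilon^k+e^{-c'n}$, where $c'>0$ is smaller than the constants $c$ in the exponential bounds below. Note that $\varphi(t)=e^{-i\gamma t}M(-it)+O(e^{-cn})$. We claim that
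$$\int_{\varepsilon^{-1/4}\le|t|\le1/\delta}|\varphi(t)|\frac{dt}{|t|}\lesssim\delta. \tag{6.13}$$
Let $R_1$ be another large constant. If $\sigma^2\le R_1V$, the claim follows from Lemma 4.

If $\sigma^2>R_1V$, then $\sigma\lesssim\mathcal D_1^2/\sqrt n$ and $\mathcal D_1^2\gtrsim R_1n$. In the notation of Lemma 6, (W1) gives $T_1=YN_1/U$, where $U\sim\chi^2_{2\alpha}$ is independent of
$$Y=|\boldsymbol d|^2\Big(\frac12+\frac{\boldsymbol d'\boldsymbol A\boldsymbol\zeta}{\boldsymbol d'\boldsymbol A\boldsymbol d}\Big).$$
Outside an event of probability $O(e^{-cn})$, the event $\mathcal G_1$ occurs and $|\boldsymbol d-\boldsymbol\theta|+|\boldsymbol\zeta|\le C\sqrt n$. Then $Y\ge\mathcal D_1^2/8$, provided $R_1$ is large.

For $x>0$, rotate the path of integration for the density of $U$ through the angle $-\beta$, where $\beta=n^{-1/2}$. This gives
$$|\mathrm Ee^{ixN_1/U}|\le(\cos\beta)^{-\alpha}\,\mathrm Ee^{-xN_1\sin\beta\cos\beta/U}\lesssim e^{-cx/\sqrt n}+e^{-cn}.$$
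Taking $x=|t|Y/\sigma$ yields $|\varphi(t)|\lesssim e^{-c|t|}+e^{-cn}$, which proves (6.13).

For $|t|\le\varepsilon^{-1/4}$, apply Lemma 5 with $\eta=1/2$ and $p=k+1$, and then (6.12):
$$\Big|\varphi(t)-e^{-t^2/2}\sum_{l<k}P_l(it;\lambda)\Big|\lesssim\varepsilon^k(|t|+|t|^3)^ke^{-t^2/2}+\varepsilon^{k+1}+e^{-cn}.$$
For $|t|\le\delta$ we use instead that the left side is $O(|t|)$. The Edgeworth transform has a Gaussian tail, and $(\varepsilon^{k+1}+e^{-cn})\log(1/\delta)\lesssim\delta$. Together with (6.13), these facts show that the integral of the left side against $dt/|t|$ over $|t|\le1/\delta$ is $O(\delta)$. Esseen's smoothing inequality with cut-off $1/\delta$ completes the proof. ∎

### 6.2 Expansion with relative error and its threshold

We now use exponential tilting, as in Bahadur and Ranga Rao (1960). The use of a polynomial in place of the cumulant generating function follows Easton and Ronchetti (1986).

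Assume B3, fix $k\ge1$ and $J\ge4(k+4)/\eta$, and let $\varepsilon\le\varepsilon_0$. On $|w|\le4\varepsilon^{-1+\eta}$, Lemma 5(a) gives $K''(w)=1+O(\varepsilon^\eta)$ and $K^{(j)}(w)=O(\varepsilon^{j-2})$ for $j\ge3$. Hence $K'$ has a unique zero $\hat w$ in $[0,2\gamma]$. Put
$$\varsigma=K''(\hat w)^{1/2},\qquad \varrho_j=K^{(j)}(\hat w)/\varsigma^j,\qquad \Psi_k=e^{K(\hat w)}\int_0^\infty e^{-\hat w\varsigma t}\phi_k(t;\varrho)\,dt .$$
In particular, $\Psi_1=\exp\{K(\hat w)+\hat w^2\varsigma^2/2\}\,\Phi(-\hat w\varsigma)$. The bounds on the derivatives of $K$ give
$$\hat w=\gamma\{1+O(\varepsilon^\eta)\},\quad K(\hat w)=-\frac{\gamma^2}2\{1+O(\varepsilon^\eta)\},\quad \Psi_k\asymp\Psi_1\asymp\frac{e^{K(\hat w)}}{1+\gamma}. \tag{6.14}$$

**Theorem 2** *Under B1–B3, for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$,*
$$|\mathcal E-\Psi_k|\le C(\varepsilon^k+e^{-cn})\Psi_1+\Big(\frac{Cs(1+\gamma)}{\sigma\sqrt n}\Big)^{\alpha}. \tag{6.15}$$

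*Proof: Step 1: the truncated classifier.* Let $w_1=\hat w+1/\varsigma$. For real $x$,
$$\Pr(\widetilde T\le x)=\frac1{2\pi i}\int_{\operatorname{Re}w=w_1}e^{wx/\sigma}M(w)\frac{dw}w .$$
The integral converges absolutely by Lemma 4. Substitute $w=\hat w+y/\varsigma$ with $y=1+it$. Then $dw/w=dy/(y+\hat w\varsigma)$ and $|y+\hat w\varsigma|\gtrsim1+\gamma$.

Lemma 5 with $p=k+1$ gives $M(w_1)\asymp e^{K(\hat w)}$. Together with (6.12), it also gives, for $|t|\le\varepsilon^{-1/4}$,
$$e^{-K(\hat w)}M(w)=e^{y^2/2}\Big\{\sum_{l<k}P_l(y;\varrho)+O(\varepsilon^k|y|^{3k}+e^{-cn})\Big\}+O(\varepsilon^{k+1}).$$
By Lemma 4, the integral of $|M(w)/w|$ over $|t|>\varepsilon^{-1/4}$ is at most $C\exp\{K(\hat w)-c\varepsilon^{-1/2}\}$. This is $O(\varepsilon^k\Psi_1)$, because $\gamma\le1/\varepsilon$. The same bound holds for the approximating integrand. For $x'\ge0$ we have
$$\frac1{2\pi i}\int_{\operatorname{Re}y=1}\frac{y^je^{y^2/2}}{y+x'}\,dy=\int_0^\infty e^{-x't}\Big(-\frac d{dt}\Big)^j\phi(t)\,dt .$$
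Use this identity for $x=0$, and bound the integrand by its modulus for general $x$. We obtain
$$\Pr(\widetilde T\le0)=\Psi_k+O\big((\varepsilon^k+e^{-cn})\Psi_1\big),\qquad \Pr(\widetilde T\le x)\lesssim e^{w_1x/\sigma}\Psi_1. \tag{6.16}$$

*Step 2: restoring $T_1$.* The conditional mean and variance of $\widetilde T_1$ are $O(V_1)$, and $V_1\le nh_1$. Hence $x_0:=2\mathrm E|\widetilde T_1|\lesssim n\sigma\varepsilon$. Since $\Pr(\widetilde T_1\le x_0)\ge1/2$, independence and (6.16) give
$$\Pr(\widetilde T_{-1}\le x)\le2\Pr(\widetilde T\le x+x_0)\lesssim\exp(w_1x/\sigma+Cn\varepsilon^\eta)\,\Psi_1. \tag{6.17}$$
Take $x=c_*N_1\sigma/(4w_1)$, and let $S$ be either $T_1$ or $\widetilde T_1$. Then
$$\Pr(S+\widetilde T_{-1}\le0,\ \mathcal G_1^c)\le\Pr(S\le-x)+\Pr(\mathcal G_1^c)\Pr(\widetilde T_{-1}\le x).$$
By Lemma 6 and (6.17), this is bounded by the right side of (6.15). The two choices of $S$ agree on $\mathcal G_1$. So (6.15) holds with $\Pr(T_1+\widetilde T_{-1}\le0)$ in place of $\mathcal E$.

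*Step 3: restoring $T_{-1}$.* This changes the probability by at most $\Pr(\mathcal G_{-1}^c)\lesssim e^{-cnu}$. Each $\boldsymbol\Omega_r$ has rank at most $u$, so $\sigma^2\asymp V\lesssim nu^{3/2}h$. Therefore
$$\sigma^2\lesssim nu^{3/2},\qquad \varepsilon^{-2}\lesssim nu^{3/2},\qquad \gamma^2\lesssim(nu^{3/2})^{1-\eta}. \tag{6.18}$$
If $u\le\log^2n$, then $\gamma^2=o(n)$ uniformly, and $e^{-cnu}\lesssim e^{-cn/2}\Psi_1$ by (6.14). If $u>\log^2n$, then $\log(nu)=o(u)$ uniformly. Since $s\ge2$, the last term of (6.15) is at least $(nu)^{-2\alpha}$, which then exceeds $Ce^{-cnu}$. In both cases the change is absorbed in (6.15). ∎

The last term of (6.15) reflects a real change in the behaviour of the classifier. Put
$$\ell=\log(e+\sigma/s).$$

**Theorem 3** *Consider a sequence of problems that satisfy B1–B3 with fixed constants, and for which $n\to\infty$ and $\varepsilon\to0$. Fix $k\ge1$.*

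*(i) If $\limsup\gamma^2/(q\ell)<1$, then*
$$\mathcal E=\Psi_k\{1+O(\varepsilon^k+e^{-cn})\}.$$

*(ii) If $\liminf\gamma^2/(q\ell)>1$, then $\mathcal E/\Psi_k\to\infty$, $\ \kappa_1/(s\sqrt n)\to\infty$, and*
$$\log\mathcal E=-\frac{q+1}2\log\frac{\kappa_1}{s\sqrt n}+O(n).$$

*Proof:* Since $s^2\le nh_1$, we have $s/(\sigma\sqrt n)\le\varepsilon$. If $\gamma^2\ge q$, then B3 gives $s/\sigma\lesssim\gamma\varepsilon\le\varepsilon^\eta$. Along such terms of the sequence, $\ell\to\infty$ and $\ell=\log(\sigma/s)+o(1)$.

(i) It suffices to show that the last term of (6.15) is eventually at most $e^{-n}\Psi_1$. If $\gamma^2\le q$, that term is at most $(C\varepsilon^\eta)^\alpha$, while $\Psi_1\ge e^{-Cn}$. If $q<\gamma^2\le q\ell$, it is at most
$$(C\sqrt\ell\,e^{-\ell})^\alpha=\exp\{-(1+o(1))q\ell/2\},$$
while $\Psi_1=\exp\{-(1+o(1))\gamma^2/2\}$. The hypothesis and $\ell\to\infty$ give the claim.

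(ii) Here $\gamma^2/n\to\infty$. Put
$$L=\log\frac{\kappa_1}{s\sqrt n}=\ell+\log\frac\gamma{\sqrt n}+o(1),$$
so that $L\to\infty$. Since $\alpha\log(\gamma/\sqrt n)=o(\gamma^2)$, there is a fixed $\vartheta>0$ such that eventually
$$\alpha L\le(1/2-2\vartheta)\gamma^2. \tag{6.19}$$
For the upper bound, write
$$\mathcal E\le\Pr(T_1\le-\vartheta\kappa_1)+\Pr(\widetilde T_{-1}\le\vartheta\kappa_1)+\Pr(\mathcal G_{-1}^c).$$
The first term is at most $e^{-\alpha L+O(n)}$ by Lemma 6. By (6.14) and (6.17), the second is at most $\exp\{-(1/2-\vartheta-o(1))\gamma^2\}\le e^{-\alpha L}$. By (6.18), eventually $u>\log^2n$ and $L\lesssim\log(nu)=o(u)$. So the third term is also at most $e^{-\alpha L}$.

For the lower bound, note that $|\mathrm ET_1|\lesssim s^2\lesssim s\sqrt n=o(\kappa_1)$ and $\sigma=o(\kappa_1)$. Chebyshev's inequality gives $\Pr(T_{-1}\le2\kappa_1)\ge1/2$. Hence, by Lemma 6,
$$\mathcal E\ge\tfrac12\Pr(T_1\le-2\kappa_1)\ge e^{-\alpha L-O(n)}.$$
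Finally, (6.14) and (6.19) show that $\mathcal E/\Psi_k\to\infty$. ∎

**Remark 2** This transition resembles the passage from normal deviations to one large jump for sums of heavy-tailed variables (Nagaev, 1969). Here the jump comes from $\widehat{\boldsymbol\Delta}_2$, which has only $n-2$ degrees of freedom however many replicates are observed.

### 6.3 A closed formula under A1

Put $\Upsilon=\operatorname{tr}\boldsymbol\Omega_{-1}^2/N_{-1}$ and
$$H(z)=-\Big(\frac{abmu}2+\frac{\mathcal D^2}{n_2}+\Upsilon\Big)z^3+\Big(\frac{a^2mu}4+\frac{a\mathcal D^2}2+\Upsilon\Big)z^4 .$$

**Corollary 1** *Assume A1, $n_1\asymp n_2$, $\mathcal D_1^2=O(1)$ and $\mathcal D_{-1}^2=O(n)$. Assume also $\kappa_1\ge0$, which holds whenever $n_1\ge n_2$. With $\kappa_1$ and $\sigma^2$ given by (4.5) and (4.6),*
$$\mathcal E=\Phi(-\gamma)\exp\{H(\kappa_1/\sigma^2)\}\,\{1+O(n^{-1}+\Upsilon n^{-1/2})\}.$$
*Here $\Upsilon=O(1)$. Under A2 the relative error is $O(n^{-1})$.*

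*Proof:* We have $\sigma^2\asymp n$, $h\asymp\varepsilon\asymp n^{-1}$, $\gamma\lesssim\sqrt n$ and $\ell\to\infty$. Theorem 3(i) applies with $\eta=1/4$ and gives $\mathcal E=\Psi_1\{1+O(n^{-1})\}$.

By (5.10) and Step 2 of the proof of Lemma 5, the coefficients of $K(\sigma z)$ can be read from $\sum_r\sum_{l\le J}\kappa_l(F_r)/l!$ on $|z|\le1$, up to exponentially small errors. Here $\omega_1\lesssim1$ and $\omega_{-1}^2\lesssim\Upsilon n^2+n$. By (5.9), the terms with $r=1$, $l\ge2$ and those with $r=-1$, $l\ge3$ are $O(n^{-1})$.

Consider the terms with $l=1$. Up to $O(n^{-3})$ we have $f_3=-ab/2$, $f_4=a^2/4$ and $f_j=0$ for $j\ge5$. Up to $O(n^{-2})$ we have $g_3=-1/n_2$, $g_4=a/2$ and $g_j=0$ for $j\ge5$. In particular, $r=1$ contributes $O(n^{-1})$ in degrees at least three.

Put $\boldsymbol E=\boldsymbol G_{-1}\boldsymbol G_{-1}'/N_{-1}-\boldsymbol I$. This matrix has mean zero, so Taylor's formula and (W3) give $\|\mathrm E\widetilde{\boldsymbol A}_{-1}^j-\boldsymbol I\|\lesssim\mathrm E\|\boldsymbol E\|^2\lesssim n^{-1}$. In degrees at least three, the terms with $l=1$ therefore give the part of $H$ that does not involve $\Upsilon$, up to $O(n^{-1})$.

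For the remaining term, write
$$F_{-1}=\text{constant}-\operatorname{tr}\big[\{zg'(z)\boldsymbol\Omega_{-1}+v_{-1}zf'(z)\boldsymbol I\}\boldsymbol E\big]+\mathcal R .$$
For symmetric $\boldsymbol B$ we have $\kappa_2(\operatorname{tr}\boldsymbol B\boldsymbol E)=2\operatorname{tr}\boldsymbol B^2/N_{-1}$. So the linear part has second cumulant $2\Upsilon(z^2-z/2)^2+O(n^{-1})$, and its $L^2$ norm is $O(\omega_{-1}/n)$.

The scalar functions that define $\mathcal R$ have derivatives $O(|x-1|)$ and $O(a|x-1|)$. The divided-difference formula for derivatives of matrix functions gives
$$|\nabla\mathcal R|\lesssim\omega_{-1}\|\boldsymbol E\|\,\|\boldsymbol G_{-1}\|/N_{-1}.$$
By the Gaussian Poincaré inequality and (W3), $\mathrm E|\mathcal R-\mathrm E\mathcal R|^2\lesssim\omega_{-1}^2n^{-3}$. Hence
$$\tfrac12\kappa_2(F_{-1})=\Upsilon(z^4-z^3+z^2/4)+O(n^{-1}+\Upsilon n^{-1/2}).$$

It follows that $K(w)=-\gamma w+w^2/2+H^*(w/\sigma)$. The polynomial $H^*$ has no terms of degree below three, and its coefficients agree with those of $H$ up to $O(n^{-1}+\Upsilon n^{-1/2})$. Consequently
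$$\hat w\varsigma=\gamma\{1+O(n^{-1})\},\qquad K(\hat w)=-\gamma^2/2+H^*(\gamma/\sigma)+O(n^{-1}).$$
The logarithmic derivative of $e^{x^2/2}\Phi(-x)$ is $O(1/(1+x))$ for $x\ge0$. Substitution in $\Psi_1$ completes the proof. ∎

### 6.4 Comparison with earlier results

*Balanced samples under A1 and A2.* Under A1 and A2 we have $h\lesssim a$, and so $\varepsilon\lesssim(mu)^{-1/2}\asymp n^{-1}$. The error in Theorem 1 is therefore $O(n^{-k})$. For $n_1=n_2$, compare $\gamma$ with the argument $\gamma_0$ of the leading term $\Phi(\gamma_0)$ of Roy and Pavlenko (2016):
$$\gamma=\frac{\mathcal D_1^2/(1-c_2)+\mathcal D_{-1}^2+o(1)}{4\sqrt{c_1c_2n}},\qquad -\gamma_0=\frac{\sqrt{1-c_2}\,\mathcal D^2+o(1)}{4\sqrt{c_1c_2n}}.$$
Their correction term is $O(n^{-3/2})$ here, if their undefined symbol $q_2$ is read as $q$. The error of their approximation is thus of exact order $n^{-1/2}$. The discrepancy arises because the moments of the matrix in their (5.20a) are evaluated with $n-2$ degrees of freedom instead of $(n-2)(u-1)$.

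*Unbalanced samples under A1 and A2.* Let $(n_1-n_2)/n\to\rho\in(0,1)$. Then $\gamma^2\sim c_1c_2\rho^2n/(1-\rho^2)$ and $\kappa_1/\sigma^2\to\rho/2$. Corollary 1 gives
$$\frac{\mathcal E}{\Phi(-\gamma)}\to\exp\Big\{-\frac{3c_1c_2\rho^4}{4(1-\rho^2)^2}\Big\}.$$
So even the normal approximation with exact moments is wrong by a constant factor. Since $\gamma_0^2\sim(1-c_2)\gamma^2$, the value $\Phi(\gamma_0)$ is too large by an exponential factor. In contrast, $\Psi_k$ has relative error $O(n^{-k})$.

*Many replicates.* Let $n_1=n_2\to\infty$, $m/n\to c_2\in(0,1)$, $\mathcal D_1^2=O(1)$ and $\mathcal D_{-1}^2=d_0u$ with $d_0>0$ fixed. Let $u\to\infty$ at most polynomially in $n$. Then
$$\varepsilon\asymp(nu)^{-1/2},\qquad \gamma^2\sim\frac{d_0^2u}{4(d_0+4c_2)},\qquad \ell\sim\tfrac12\log u,$$
and B1–B3 hold. The threshold of Theorem 3 becomes
$$u_*=\frac{2(1-c_2)(d_0+4c_2)}{d_0^2}\,n\log n .$$
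If $\limsup u/u_*<1$, then $-\log\mathcal E\sim d_0^2u/\{8(d_0+4c_2)\}$. If $\liminf u/u_*>1$, then $-\log\mathcal E\sim(q/2)\log(u/\sqrt n)$. Beyond $u_*$, further replicates increase the error exponent only logarithmically.

*One-level data.* For $u=1$ the classifier is Fisher's sample rule. When $m\asymp n$ and B1 holds, Theorem 1 with $k=4$ gives the order $O(n^{-2})$ of Yamada et al. (2017) for this rule. Larger $k$ gives every higher order, uniformly in $\mathcal D$ and $n_1/n_2$.

Relative error is also covered. Suppose that B1 holds, $\kappa_1\ge0$ and $\varepsilon\to0$, and that $\mathcal D^2\le n^{1-\eta'}$ and $\min(n_1,n_2)\ge n^{\eta'}$ for some $\eta'>0$. Then B2 holds and $\varepsilon^{-2}\lesssim n$, so $\gamma\varepsilon\lesssim\sqrt h\lesssim\varepsilon^{\eta'}$. Also $\gamma^2=o(n)$. Hence Theorem 3(i) applies.

## 7 Conclusions and open questions

For normal two-level data with $m\le c_0(n-2)$, the results are as follows.

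- The EPMC of the BCS classifier has expansions of every order. Their error bounds need no condition on the number of replicates, the ratio of the sample sizes or the separation of the populations.
- Under B2 and B3, as $n\to\infty$ and $\varepsilon\to0$, the saddlepoint expansions are accurate in relative error below the threshold $\gamma^2=q\ell$ and fail above it.
- Under the assumptions of Corollary 1, a closed formula gives the EPMC with vanishing relative error. When $\mathcal D_{-1}^2\asymp n$, its leading term can depend on $\operatorname{tr}\boldsymbol\Omega_{-1}^2$ as well as on the Mahalanobis distances.

We have not determined the relative error in the critical case $\gamma^2/(q\ell)\to1$ or outside B2 and B3. The term $O(n)$ in Theorem 3(ii) also remains to be evaluated.

## References

[1] Abdesselam, A., Anderson, G. W. and Miller, A. R. (2014). Tridiagonalized GUE matrices are a matrix model for labeled mobiles. arXiv:1404.7415.

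[2] Abdesselam, A. and Rivasseau, V. (1995). Trees, forests and jungles: a botanical garden for cluster expansions. In Constructive Physics, Lecture Notes in Physics 446, Springer. arXiv:hep-th/9409094.

[3] Bahadur, R. R. and Ranga Rao, R. (1960). On deviations of the sample mean. Ann. Math. Statist., 31, 1015–1027.

[4] Bodnar, T., Mazur, S., Ngailo, E. and Parolya, N. (2017). Discriminant analysis in small and large dimensions. arXiv:1705.02826.

[5] Brydges, D. C. and Kennedy, T. (1987). Mayer expansions and the Hamilton–Jacobi equation. J. Statist. Phys., 48, 19–49.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In Handbook of the Geometry of Banach Spaces, Vol. I, 317–366. North-Holland.

[7] Easton, G. S. and Ronchetti, E. (1986). General saddlepoint approximations with applications to L statistics. J. Amer. Statist. Assoc., 81, 420–430.

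[8] Fujikoshi, Y. (2000). Error bounds for asymptotic approximations of the linear discriminant function when the sample sizes and dimensionality are large. J. Multivariate Anal., 73, 1–17.

[9] Fujikoshi, Y. and Seo, T. (1998). Asymptotic approximations for EPMC's of the linear and the quadratic discriminant functions when the sample sizes and the dimension are large. Random Oper. Stochastic Equations, 6, 269–280.

[10] Kubokawa, T., Hyodo, M. and Srivastava, M. S. (2013). Asymptotic expansion and estimation of EPMC for linear classification rules in high dimension. J. Multivariate Anal., 115, 496–515.

[11] Matsumoto, S. (2012). General moments of the inverse real Wishart distribution and orthogonal Weingarten functions. J. Theoret. Probab., 25, 798–822.

[12] Muirhead, R. J. (1982). Aspects of Multivariate Statistical Theory. Wiley, New York.

[13] Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. Theory Probab. Appl., 14, 51–64.

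[14] Okamoto, M. (1963). An asymptotic expansion for the distribution of the linear discriminant function. Ann. Math. Statist., 34, 1286–1301.

[15] Roy, A. and Pavlenko, T. (2016). Performance accuracy of linear classifiers for two-level multivariate observations in high-dimensional framework. The University of Texas at San Antonio, College of Business Working Paper 0001MGST-253-2016.

[16] Yamada, T., Sakurai, T. and Fujikoshi, Y. (2017). High-dimensional asymptotic results for EPMCs of W- and Z-rules. Hiroshima Statistical Research Group, Technical Report 17-12.
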